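# A Phase Transition in the Shape of Maximally Robust Networks with Given Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among networks with $N$ nodes and diameter $D$, the Kirchhoff index is minimized by a chain of cliques. In the optimal chains tabulated by Abbas *et al.*, the clique sizes rise to one maximum and then fall. We ask whether this is always so, and show that it is not. Let $D\to\infty$, $N/D\to\infty$ and $N/D^2\to\rho<\infty$. If $\rho\le\rho_c=9(3+2\sqrt2)/(2\pi^2)\approx2.657$, the minimum index is asymptotic to $D^3/\pi^2+ND/3$, and the clique sizes follow one arch of a sine curve up to a total error $o(N)$. If $\rho>\rho_c$, the minimum is smaller by a constant factor, and every optimal chain has a number of peaks proportional to $D$. The threshold comes from a sharp cyclic inequality. When $R=N/D^2\to\infty$, we determine the minimum and the number of pronounced peaks asymptotically, except when $D\ln\ln R/\ln R$ approaches an integer greater than one.

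**Index Terms:** Network robustness, Kirchhoff index, clique chains, cyclic inequalities.

## I. Introduction

In a network of diffusively coupled agents, the Kirchhoff index $K_f$ measures how far noise drives the agents from consensus. The networks that minimize it are the benchmark for other designs. Abbas, Shabbir, Yazıcıoğlu and Akber [1] use this benchmark, for a given number of nodes $N$ and diameter $D$, to measure the robustness lost by networks that are controllable with few leaders.

The benchmark is only partly understood. The minimizers are clique chains [2], but their clique sizes are not known in general, and [1] finds them by exhaustive search. Every chain in [1, Table I] is *unimodal*: the sizes first increase and then decrease, as in $(1,4,9,11,11,9,4,1)$. This is plausible, since the middle of a chain lies between the most pairs of nodes.

We ask whether maximally robust networks are always unimodal. The index of a chain is the sum of two terms. One penalizes bottlenecks and favors slowly varying sizes. The other is essentially a sum of reciprocal degrees, which can be reduced by letting the sizes oscillate. We find the exact point at which oscillation starts to pay. Write $K^*(N,D)$ for the minimum index and put
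$$\rho_c=\frac{9(3+2\sqrt2)}{2\pi^2}=2.657\ldots$$
The contributions are as follows.

1. For $D\to\infty$, $N/D\to\infty$ and $N/D^2\to\rho\le\rho_c$, we prove that $K^*\sim D^3/\pi^2+ND/3$. The optimal sizes are $\frac{\pi N}{2D}\sin\frac{\pi i}{D}$, up to a total error $o(N)$ (Section IV).
2. For $\rho_c<\rho<\infty$, both conclusions fail. Every optimal chain has $\Omega(D)$ peaks and is at $\ell_1$ distance $\Omega(N)$ from all unimodal sequences (Section IV).
3. For $R=N/D^2\to\infty$, put $\Lambda=\ln R/\ln\ln R$. If $D/\Lambda\to\infty$, then $K^*\sim ND/\Lambda$. If $D/\Lambda$ has a finite limit $t\notin\{2,3,\dots\}$, then $K^*/N$ tends to the integer $\max\{1,\lfloor t\rfloor\}$ (Section V).
4. Consequently, for fixed $\varepsilon>0$ and large $N$, no optimal chain is unimodal when $(2+\varepsilon)\ln N/\ln\ln N\le D\le(1-\varepsilon)\sqrt{N/\rho_c}$ (Section V).
5. The robustness gap between the controllable networks of [1] and the benchmark, about a factor of two in the computations of [1], tends to infinity when $D\to\infty$ and $N/D^2\to\infty$ (Section VI).

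### A. Related Work

The relation between $K_f$ and noisy consensus is developed in [3]. The closest work to ours is by Ellens *et al.* [2], who reduce the minimization to clique chains, give a formula for their index, and search small cases exhaustively. Clique chains play a similar role for algebraic connectivity [4]. The papers [1] and [5] construct robust networks under controllability constraints. To our knowledge, the asymptotic shape of the unconstrained optimum has not been determined for growing $D$.

The scale $\ln N/\ln\ln N$, and the idea of geometrically growing layers used in Section V, come from Erdős, Pach and Spencer [6], who compare the diameter with the sum $r$ of reciprocal degrees. Their upper bound was improved to $D\le(3r+2+o(1))\ln N/\ln\ln N$ in [7]. With the degree bound of [8], such results give lower bounds on $K_f$. They do not account for bottlenecks, which replace $N$ by $N/D^2$ in the logarithms and affect the leading constant.

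Our main inequality is related to Shapiro's cyclic inequality, in which oscillating sequences also beat constant ones [9], [10]. Local spectral stability of such sums is studied in [11]. A local calculation suggests the value of $\rho_c$, and the main work is to exclude competitors of every amplitude and period.

Section II sets up the problems and Section III collects background. Sections IV and V treat $N=O(D^2)$ and $N/D^2\to\infty$, respectively. Section VI compares the results with [1], and Section VII concludes.

## II. Preliminaries, Network Measure and Problems

### A. Preliminaries

Graphs are simple, connected and undirected, with unit edge weights. A *profile* is a sequence $\mathbf n=(n_0,\dots,n_D)$ of positive integers with sum $N$, where $D\ge1$. Its *clique chain* consists of disjoint cliques of these sizes, with all edges between consecutive cliques. It has diameter $D$. *Link* $i$, for $0\le i<D$, is the pair of cliques $i$ and $i+1$.

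We set $n_{-1}=n_{D+1}=S_{-1}=0$ and
$$S_i=n_0+\dots+n_i,\qquad \sigma_i=n_{i-1}+n_i+n_{i+1},$$
$$c_i=\frac{S_i(N-S_i)}{n_in_{i+1}},\qquad F=\sum_{i=0}^D\frac{n_i}{\sigma_i}.$$
The angles $\theta_i=\arcsin\sqrt{S_i/N}$ increase from $\theta_{-1}=0$ to $\theta_D=\pi/2$, and
$$\theta_j-\theta_i=\int_{S_i}^{S_j}\frac{dS}{2\sqrt{S(N-S)}}.\tag{1}$$

**Definition** (*Peaks*). For $Q>1$, the number $p_Q(\mathbf n)$ of *peaks of contrast* $Q$ is the largest $m$ for which there are indices $-1\le j_0<i_1<j_1<\dots<i_m<j_m\le D+1$ with
$$n_{i_a}\ge Q\max\{n_{j_{a-1}},n_{j_a}\}\qquad(1\le a\le m).$$

Every profile has $p_Q\ge1$, and a unimodal profile has $p_Q=1$.

### B. Network Robustness Measure

If $\mathcal L^+$ is the pseudoinverse of the Laplacian $\mathcal L$, the Kirchhoff index is
$$K_f=N\operatorname{tr}\mathcal L^+=\sum_{u<v}(e_u-e_v)^T\mathcal L^+(e_u-e_v).$$
We write $K^*=K^*(N,D)$ for its minimum over graphs with $N$ nodes and diameter $D$. A profile is *optimal* if its chain attains $K^*$.

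### C. Problems

1. Are optimal profiles unimodal, at least approximately? If not, where does this fail?
2. What is the asymptotic value of $K^*(N,D)$?

## III. Background on Maximally Robust Networks

The following theorem is known. We include the short argument in our notation.

**Theorem 3.1** [2]. *Every graph attaining $K^*(N,D)$ is a clique chain with $D+1$ cliques. The chain with profile $\mathbf n$ has*
$$K_f=\sum_{i=0}^{D-1}c_i+N\sum_{i=0}^D\frac{n_i-1}{\sigma_i}.\tag{2}$$

*Proof –* Group the nodes by their distance from one end of a diametral path. This makes the graph a spanning subgraph of a clique chain, and adding an edge strictly decreases $K_f$.

In a chain, the zero-sum vectors supported on clique $i$ are eigenvectors with eigenvalue $\sigma_i$. They give the second sum. Their orthogonal complement consists of the vectors that are constant on each clique. For $u,v$ in cliques $i<j$, the component of $e_u-e_v$ in this complement drives a unit current spread evenly over each intervening link. Its energy is $\sum_{i\le l<j}1/(n_ln_{l+1})$. Summing over pairs gives the first sum. ∎

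The next lemma shows that each pronounced peak costs about $N$. Its first inequality is a weak form of the degree bound in [8].

**Lemma 3.2.** *For every profile and every $Q>1$,*
$$K_f\ge\frac{(N-1)^2}{N}F,\qquad F\ge\frac{p_Q(\mathbf n)}{1+2/Q}.$$

*Proof –* For $x=e_v-\mathbf 1/N$, Cauchy–Schwarz gives $(x^T\mathcal Lx)(x^T\mathcal L^+x)\ge\|x\|^4$. That is, $\deg(v)\,\mathcal L^+_{vv}\ge(1-1/N)^2$. Nodes of clique $i$ have degree $\sigma_i-1$, so the first claim follows.

Let $H$ be the total size of the cliques strictly between $j_{a-1}$ and $j_a$. Each of them has $\sigma_i\le H(1+2/Q)$. Together they contribute at least $1/(1+2/Q)$ to $F$. ∎

## IV. Maximally Robust Networks with $N=O(D^2)$

For a positive periodic sequence $y=(y_i)_{i\in\mathbb Z}$, let $\langle\cdot\rangle$ denote the average over a period. Put
$$f_i=\frac{y_i}{y_{i-1}+y_i+y_{i+1}},\qquad E_\rho(y)=\frac{\langle y_i\rangle^2}{\pi^2}\Big\langle\frac1{y_iy_{i+1}}\Big\rangle+\rho\langle f_i\rangle.$$
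Let $\Phi(\rho)$ be the infimum of $E_\rho$ over all such sequences, of any period. The functional is unchanged by scaling $y$, and constant sequences give $\Phi(\rho)\le1/\pi^2+\rho/3$.

**Theorem 4.1.** *Let $D\to\infty$, $N/D\to\infty$ and $N/D^2\to\rho\in[0,\infty)$, and let $\mathbf n$ be any optimal profile. Then $K^*/D^3\to\Phi(\rho)$, and the following hold.*

1. *If $\rho\le\rho_c$, then $\Phi(\rho)=1/\pi^2+\rho/3$ and*
$$\sum_{i=0}^D\Big|n_i-\frac{\pi N}{2D}\sin\frac{\pi i}{D}\Big|=o(N).$$
2. *If $\rho>\rho_c$, then $\Phi(\rho)<1/\pi^2+\rho/3$. There is $\kappa=\kappa(\rho)>0$ such that, for all large $D$, we have $p_{1+\kappa}(\mathbf n)\ge\kappa D$, and $\sum_i|n_i-u_i|\ge\kappa N$ for every unimodal real sequence $(u_i)$.*

The threshold is supplied by the following inequality. Define
$$h_i=\frac1{y_iy_{i+1}}+y_i+y_{i+1}-3\ge0,\qquad \xi_i=\frac{y_i-1}{2y_i+1}.$$

**Theorem 4.2.** *Let $\tau_c=\frac29(3-2\sqrt2)=1/(\pi^2\rho_c)$. Every positive periodic sequence satisfies*
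$$\langle f_i\rangle+\tau_c\langle h_i\rangle\ge\frac13+\frac{\langle\xi_i^4\rangle}{1620}.\tag{3}$$
*For every $\tau<\tau_c$, some positive periodic sequence of mean one has $\langle f_i\rangle+\tau\langle h_i\rangle<1/3$.*

We deduce Theorem 4.1 in Section IV-A and prove Theorem 4.2 in Section IV-B.

### A. Proof of Theorem 4.1

#### 1) Lower Bound

Measuring clique sizes by increments of $\theta$ asymptotically removes the dependence of (2) on position along the chain.

**Lemma 4.3.** *Let $D\to\infty$ and $N/D^2\to\rho<\infty$, and consider profiles with $K_f=O(D^3)$. Put $x_i=\frac{2D}{\pi}(\theta_i-\theta_{i-1})$ for $0\le i\le D$. Adding $1$ to $o(D)$ of these numbers and extending periodically gives a sequence $y$ with*
$$\langle y_i\rangle\to1,\qquad \Big\langle\frac1{y_iy_{i+1}}\Big\rangle=O(1),\qquad \langle f_i\rangle=\frac FD+o(1),\qquad \frac{K_f}{D^3}\ge E_\rho(y)-o(1).$$

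*Proof –* Let $\eta=D^{-1/2}$. Call link $i$ *good* if $\max\{n_i,n_{i+1}\}\le\eta\min\{S_i,N-S_i\}$, and *bad* otherwise. The numbers $\ell_i=\ln\frac{S_i}{N-S_i}$, for $0\le i<D$, increase within $[-\ln N,\ln N]$. A bad link with $1\le i\le D-2$ has $\ell_{i+1}-\ell_{i-1}\ge\ln(1+\eta)$. Hence there are $O(\sqrt D\ln D)$ bad links.

Put $w_i=\sqrt{S_i(N-S_i)}$. On a good link, (1) gives $n_j=(1+O(\eta))\pi w_ix_j/D$ for $j=i,i+1$. Therefore
$$c_i=(1+O(\eta))\frac{D^2}{\pi^2x_ix_{i+1}},\qquad \frac{n_{i+1}}{n_i}=(1+O(\eta))\frac{x_{i+1}}{x_i}.\tag{4}$$

Set $y_i=x_i+1$ if $i\in\{0,D\}$ or $i$ is an end of a bad link, and $y_i=x_i$ otherwise. Since $\sum x_i=D$, we have $\langle y_i\rangle\to1$. Also $y_iy_{i+1}\ge1$ on bad links and for $i=D$. Thus (4) yields
$$\sum_i c_i\ge(1-O(\eta))\frac{D^3}{\pi^2}\Big(\Big\langle\frac1{y_iy_{i+1}}\Big\rangle-o(1)\Big),$$
so this average is bounded. By (4) again, $n_i/\sigma_i=f_i+O(\eta)$ for all but $o(D)$ indices. Both quantities always lie in $[0,1]$, so $\langle f_i\rangle=F/D+o(1)$.

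It remains to compare the second sum in (2) with $F$. For $i<D$ we have $1/\sigma_i\le\sqrt{c_i}/w_i$. Moreover,
$$\sum_{i<D}w_i^{-2}=\frac1N\sum_{i<D}\Big(\frac1{S_i}+\frac1{N-S_i}\Big)\le\frac{2(1+\ln D)}N.$$
Cauchy–Schwarz gives $N\sum_i1/\sigma_i\le N+O(\sqrt{ND^3\ln D})=o(D^3)$. The last claim now follows from (2). ∎

#### 2) Upper Bound

**Lemma 4.4.** *Under the assumptions of Theorem 4.1, $\limsup K^*/D^3\le E_\rho(y)$ for every positive periodic $y$.*

*Proof –* Scale $y$ to have mean one. Fix $a\in(0,\pi)$ and let
$$u(t)=\frac12+\frac{\sin(a(t-1/2))}{2\sin(a/2)},\qquad 0\le t\le1.$$
Then $u(0)=0$, $u(1)=1$, $\min u'>0$ and $u(1-u)\le(u')^2/a^2$.

Scale the numbers $u'(i/D)y_i$ to have sum $N$, and round each up or down while preserving the sum. Since $N/D\to\infty$, the resulting profile satisfies, uniformly in $i$,
$$n_i=(1+o(1))\frac ND\,u'(i/D)\,y_i,\qquad \frac{S_i}N=u(i/D)+o(1).$$
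Hence $c_i/D^2\le1/(a^2y_iy_{i+1})+o(1)$, and $n_i/\sigma_i=f_i+o(1)$ for $0<i<D$. Substitute in (2), take the limit, and let $a\to\pi$. ∎

Lemma 4.4 shows that Lemma 4.3 applies to optimal profiles. Together they give $K^*/D^3\to\Phi(\rho)$. They also give $E_\rho(y)\to\Phi(\rho)$ for the sequences $y$ attached to optimal profiles.

#### 3) Shape for $\rho\le\rho_c$

A sequence of mean one satisfies
$$E_\rho(y)-\frac1{\pi^2}-\frac\rho3=\frac{\langle h_i\rangle}{\pi^2}+\rho\Big(\langle f_i\rangle-\frac13\Big).\tag{5}$$
By (3), this is at least
$$\frac{1-\rho/\rho_c}{\pi^2}\langle h_i\rangle+\frac{\rho}{1620}\langle\xi_i^4\rangle\ge0.\tag{6}$$
So $\Phi(\rho)=1/\pi^2+\rho/3$.

Now take the sequences attached to optimal profiles, rescaled by $1+o(1)$ to have mean one. For them (6) tends to zero, and at least one of its two coefficients is positive. Both $\xi_i^4$ and $h_i\ge y_i+2/\sqrt{y_i}-3$ are bounded away from zero when $y_i$ is bounded away from $1$. Hence $\langle|y_i-1|\rangle=2\langle\max\{1-y_i,0\}\rangle\to0$.

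It follows that $\sum|x_i-1|=o(D)$, and so $\theta_i=\pi i/(2D)+o(1)$ uniformly. Finally,
$$n_i=N\int_{\theta_{i-1}}^{\theta_i}\sin2\theta\,d\theta=\frac{\pi N}{2D}\,x_i\Big(\sin\frac{\pi i}D+o(1)\Big),$$
which proves part 1.

#### 4) Shape for $\rho>\rho_c$

Equation (5) and the last statement of Theorem 4.2 give $\Phi(\rho)<1/\pi^2+\rho/3$. Put $v_i=Dn_i/N$. We claim that for some $\varepsilon=\varepsilon(\rho)>0$ and all large $D$,
$$|v_{i+1}-v_i|\ge\varepsilon\quad\text{on at least }\varepsilon D\text{ links}.\tag{7}$$

Suppose not. Then there are optimal profiles with $D\to\infty$ and $N/D^2\to\rho$ for which $v_{i+1}-v_i=o(1)$ on all but $o(D)$ links. We first check that few $v_i$ are small. By Lemma 4.3 and Cauchy–Schwarz,
$$\langle y_i^{-1/2}\rangle^2\le\Big\langle\frac1{y_iy_{i+1}}\Big\rangle\langle y_i\rangle=O(1).$$
For fixed small $t>0$, at most $O(\sqrt t)D+o(D)$ indices therefore have $x_i<t$. The intervals $(\theta_{i-1},\theta_i)$ are disjoint. So among the other indices, only $O(tD)$ have the midpoint of this interval within $t^2$ of $0$ or $\pi/2$. All remaining indices satisfy
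$$v_i=D\sin(\theta_i-\theta_{i-1})\sin(\theta_i+\theta_{i-1})\ge t^3.$$

Thus $n_i/\sigma_i=1/3+o(1)$ outside a set of $O(\sqrt t)D+o(D)$ indices. As $t$ is arbitrary, $F/D\to1/3$. The arithmetic–geometric mean inequality gives $\langle y_i\rangle^2\langle1/(y_iy_{i+1})\rangle\ge1$. Lemma 4.3 then yields $\Phi(\rho)\ge1/\pi^2+\rho/3$, a contradiction. This proves (7).

Since $\sum v_i=D$, at least $\varepsilon D/2$ of the links in (7) have both values in $(0,4/\varepsilon]$. Each of these jumps covers an interval $[j\varepsilon/2,(j+1)\varepsilon/2]$ for some integer $1\le j\le8/\varepsilon^2$. One such interval is therefore crossed at least $\varepsilon^3D/16$ times. This gives at least $\varepsilon^3D/32-1$ peaks of contrast $1+\varepsilon^2/8$.

For the last assertion, clip $(v_i)$ and $(Du_i/N)$ to $[0,4/\varepsilon]$. The first clipped sequence has total variation at least $\varepsilon^2D/2$. The second is unimodal, so its total variation is at most $8/\varepsilon$. Clipping does not increase distances, and hence
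$$2\sum_i|v_i-Du_i/N|\ge\varepsilon^2D/2-8/\varepsilon.$$
This proves part 2. ∎

### B. Proof of Theorem 4.2

#### 1) Sharpness

Let $y_i=1+t\cos\omega i$, where $\omega\in(0,\pi)$ is a rational multiple of $\pi$ and $t$ is small. With $\gamma=(1+2\cos\omega)/3$, we have $3f_i=(1+t\cos\omega i)/(1+\gamma t\cos\omega i)$. Expanding gives
$$\langle f_i\rangle=\tfrac13-\tfrac16\gamma(1-\gamma)t^2+O(t^3),\qquad \langle h_i\rangle=\tfrac34(1+\gamma)t^2+O(t^3).$$
So $\langle f_i\rangle+\tau\langle h_i\rangle<1/3$ for small $t\ne0$ whenever $\tau<\frac29\gamma(1-\gamma)/(1+\gamma)$. This bound tends to $\tau_c$ as $\gamma\to\sqrt2-1$. The corresponding wavelength $2\pi/\omega$ is about $4.34$.

#### 2) Reduction to Two Variables

To prove (3), we remove the interaction between consecutive links in two steps. Put
$$g=3-2\sqrt2=0.17157\ldots,\qquad z=6-3\sqrt2=1.75735\ldots$$
These constants satisfy
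$$z^2=18g,\qquad 2z=3+3g,\qquad 2gz=21g-3,\qquad 27\tau_c=6g.\tag{8}$$
Let $T_i=(y_{i+1}-y_i)/(y_{i+1}+y_i)\in(-1,1)$ and $\Delta_i=2(T_i-T_{i-1})$.

**Lemma 4.5.** $27\langle f_i\rangle-9\ge\langle\Delta_i^2-12T_i^2-\frac43T_i^4\rangle$.

*Proof –* With $a=T_i$ and $b=-T_{i-1}$, we have $f_i=(1-a)(1-b)/(3-a-b-ab)$. Set $Z=(3-a)(3-b)\big(4-(1+a)(1+b)\big)>0$. Clearing denominators verifies
$$27f_i-9=-\frac{18a}{3-a}-\frac{18b}{3-b}+8ab+\frac{8a^2b^2\big((2-a)(2-b)-1\big)}Z-\frac{24ab(a-b)^2}Z.$$
The fourth term is nonnegative. Write $e=24ab(a-b)^2/Z$, so that $e\le0$ if $ab\le0$. Otherwise, by symmetry, assume $b=ra$ with $0<r\le1$.

- If $a>0$, then $Z\ge4(3-r)(1-r)$. Hence $e\le\frac{6r(1-r)}{3-r}a^4\le\frac23a^4$, because $9r^2-10r+3>0$.
- If $a<0$, then $Z\ge27$. Since $r(1-r)^2\le4/27$, we get $e\le\frac16a^4$.

Each $T_i$ occurs once as $a$ and once as $-b$, and so once with each sign. Thus $\langle e\rangle\le\frac56\langle T_i^4\rangle$. The first two terms average to
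$$-\Big\langle\frac{36T_i^2}{9-T_i^2}\Big\rangle\ge-\Big\langle4T_i^2+\frac12T_i^4\Big\rangle.$$
Finally, $\langle8ab\rangle=\langle\Delta_i^2-8T_i^2\rangle$. Adding these estimates proves the lemma. ∎

Now put $s_i=\xi_{i+1}+\xi_i$ and $d_i=\xi_{i+1}-\xi_i$. Dropping the index, define a function of $(y_i,y_{i+1})$ alone:
$$J=6z(2-gs)Td-12(1-gs)T^2-\tfrac{81}2g(s^2+d^2)+6gh.$$

**Lemma 4.6.** $27\langle f\rangle-9+6g\langle h\rangle\ge\big\langle J-(\frac43+\frac6{25})T^4-\frac{37}{900}\xi^4\big\rangle$.

*Proof –* Let $\chi_i=3z\xi_i$ and
$$W_i=4(T_i^2+T_iT_{i-1}+T_{i-1}^2)+\tfrac12\chi_i\Delta_i.$$
The term $W_i$ is chosen to cancel the cubic terms at $y\equiv1$. Expanding $(\Delta_i+\chi_i-\frac z{54}W_i)^2\ge0$ gives
$$\Delta_i^2\ge-2\chi_i\Delta_i-\chi_i^2+\frac z{27}(\Delta_i+\chi_i)W_i-\frac g{162}W_i^2.\tag{9}$$
We have the identity
$$(\Delta_i+\chi_i)W_i=8(T_i^3-T_{i-1}^3)+6\chi_i(T_i^2+T_{i-1}^2)+\chi_i^2(T_i-T_{i-1}).$$
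After shifting indices, the first three terms on the right of (9) therefore have the averages
$$12z\langle Td\rangle,\qquad-\tfrac{81}2g\langle s^2+d^2\rangle,\qquad\langle12gsT^2-6gzsTd\rangle.$$

For the last term, $\frac12|\chi_i\Delta_i|\le\frac12\Delta_i^2+\frac18\chi_i^2$ gives $|W_i|\le6(T_i^2+T_{i-1}^2)+\frac72\xi_i^2$. Using $(a+b)^2\le\frac32a^2+3b^2$, we obtain $\langle W^2\rangle\le\langle216T^4+37\xi^4\rangle$. Since $g/162<1/900$, the claim follows from Lemma 4.5. ∎

#### 3) The Two-Variable Inequality

**Lemma 4.7.** *For all $y_i,y_{i+1}>0$, we have $|d|\le\frac32|T|$ and $J\ge\frac45s^4+\frac{33}{20}T^4$.*

*Proof –* Put
$$\mu=1-s,\qquad\nu=2+s,\qquad P=\mu\nu=2-s-s^2,\qquad X=1+d^2/P.$$
Since $\xi_i,\xi_{i+1}\in(-1,\frac12)$, we have $|d|<\min\{\mu,\nu\}$. Also $\mu+\nu=3$. Hence $0<P\le9/4$ and $1\le X<2$. Substituting $y=(1+\xi)/(1-2\xi)$ gives
$$d=\frac{PXT}3,\qquad h=\frac{3\mu}{\mu^2-d^2}+\frac{12(\mu-\nu)}{\nu^2-d^2}.$$
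The first formula implies $|d|\le\frac32|T|$.

Let $\alpha=2z(2-gs)P$ and $\beta=12(1-gs)$. Since $X-1=PX^2T^2/9$, the first two terms of $J$ equal $(\alpha-\beta)X^2T^2+J_1$, where
$$J_1=\tfrac19PX^2\big(\beta(X+1)-\alpha X\big)T^4.$$
Apply $\frac1{a^2-d^2}=\frac1{a^2}+\frac{d^2}{a^4}+\frac{d^4}{a^4(a^2-d^2)}$ to both fractions in $h$. This gives the exact decomposition
$$J=J_0+CX^2T^2+J_1+J_2,$$
in which
$$J_0=6g\Big(\frac3\mu+\frac{12(\mu-\nu)}{\nu^2}\Big)-\frac{81}2gs^2,$$
$$C=\alpha-\beta-\frac92gP^2+\frac{2g\nu^2}\mu+\frac{8g\mu^2(\mu-\nu)}{\nu^2},$$
$$J_2=\frac{18g\,d^4}{\mu^3(\mu^2-d^2)}\Big[1-\frac{4(\nu-\mu)\mu^3(\mu^2-d^2)}{\nu^4(\nu^2-d^2)}\Big].$$

*The term $J_0$.* The expression in parentheses equals $27s^2/(\mu\nu^2)$, and $4-\mu\nu^2=s^2(1+\nu)$. Hence
$$J_0=\frac{81g}{2P}\Big(1+\frac1\nu\Big)s^4\ge24g\,s^4.$$

*The term $CX^2T^2$.* Use
$$\frac{\nu^2}\mu=4+8s+\frac{9s^2}\mu,\qquad\frac{4\mu^2(\mu-\nu)}{\nu^2}=-1+s+\frac{9\mu s^2}{\nu^2}.$$
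By (8), the constant and linear terms of $C$ cancel, leaving
$$C=s^2\Big[\frac{57}2g-9+(12g-3)s-\frac92gs^2+18g\Big(\frac1\mu+\frac\mu{\nu^2}\Big)\Big].$$
Next,
$$\frac1\mu+\frac\mu{\nu^2}=\frac54+\frac s2+s^2\Big(\frac1\mu+\frac{3+2\nu}{4\nu^2}\Big),$$
and the last factor is at least $\frac34(\frac1\mu+\frac1\nu)\ge1$. The square bracket in $C$ is therefore at least
$$51g-9+(21g-3)s+\tfrac{27}2gs^2\ge-0.25-0.61|s|+2.3s^2>-0.3.$$
Since $X<2$, we get $CX^2T^2\ge-\frac65s^2T^2\ge-3s^4-\frac3{25}T^4$.

*The terms $J_1$ and $J_2$.* We have $\alpha/\beta=\frac z6P\,\frac{2-gs}{1-gs}$. For $s\le0$, the last two factors are at most $9/4$ and $2$. For $s\ge0$, they are at most $2$ and $9/4$. Thus $\alpha/\beta\le3z/4<4/3$. As $X^2(1-X/3)\ge2/3$ on $[1,2]$, it follows that
$$J_1\ge\tfrac89P(1-gs)T^4.$$
The square bracket in $J_2$ is at least $1$ if $\mu\ge\nu$. Otherwise, with $r=\mu/\nu$, it is at least $1-4(1-r)r^5\ge1-r^4$. So $J_2\ge0$ always. There are now two cases.

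- If $s\le0$, then $P(1-gs)\ge2-|s|(|s|-1)\ge2-s^4/4$. Since $|T|<1$, we get $J_1+J_2\ge\frac{16}9T^4-\frac29s^4$.
- If $s\ge0$, then $J_1\ge\frac{16}9(1-(1+g)s)T^4$. Also $r\le\frac12$, $|d|\ge P|T|/3$, $\nu\ge2$ and $1/\mu\ge4s$. Hence
$$J_2\ge\frac{15}{16}\cdot\frac{2g\nu^4}{9\mu}T^4\ge\frac{40g}3sT^4.$$
Since $\frac{40}3g>2.2>\frac{16}9(1+g)$, we get $J_1+J_2\ge\frac{16}9T^4$.

Adding the estimates,
$$J\ge\Big(24g-3-\frac29\Big)s^4+\Big(\frac{16}9-\frac3{25}\Big)T^4\ge\frac45s^4+\frac{33}{20}T^4.\qquad∎$$

We can now finish. By the bound on $|d|$,
$$\langle\xi^4\rangle=\tfrac1{16}\langle s^4+6s^2d^2+d^4\rangle\le\tfrac14\langle s^4+d^4\rangle\le\langle\tfrac14s^4+\tfrac{81}{64}T^4\rangle.$$
Lemmas 4.6 and 4.7 therefore give
$$27\langle f\rangle-9+6g\langle h\rangle\ge\Big\langle\frac45s^4+\frac{23}{300}T^4-\frac{37}{900}\xi^4\Big\rangle\ge\Big(\frac3{50}-\frac{37}{900}\Big)\langle\xi^4\rangle\ge\frac{\langle\xi^4\rangle}{60}.$$
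Dividing by $27$ proves (3). ∎

## V. Maximally Robust Networks with $N/D^2\to\infty$

Far above the threshold, the peaks have unbounded contrast, and their number governs the index. Put
$$R=\frac N{D^2},\qquad\Lambda=\frac{\ln R}{\ln\ln R},\qquad Q=\frac{\ln R}{(\ln\ln R)^2},\qquad\psi(x)=\max\{1,\lceil x\rceil-1\}.$$

**Theorem 5.1.** *Let $R\to\infty$, with $D\ge1$ otherwise arbitrary, and fix $\varepsilon\in(0,\frac12]$. For large $R$, every optimal profile satisfies*
$$\psi\Big(\frac{(1-\varepsilon)D}\Lambda\Big)\le p_Q(\mathbf n)\le(1+o(1))\frac{K^*}N\le(1+o(1))\,\psi\Big(\frac{(1+\varepsilon)D}\Lambda\Big).\tag{10}$$
*Moreover:*

1. *If $D/\Lambda\to\infty$, then $K^*\sim ND/\Lambda$ and $p_Q(\mathbf n)\sim D/\Lambda$.*
2. *If $D/\Lambda\to t<\infty$ and $t\notin\{2,3,\dots\}$, then $K^*/N$ and $p_Q(\mathbf n)$ both tend to $\max\{1,\lfloor t\rfloor\}$. If $t<2$, two consecutive cliques contain all but $o(N)$ nodes.*

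### A. Proof of Theorem 5.1

The middle inequality in (10) is Lemma 3.2. We prove the other two.

#### 1) Upper Bound

Let $m=\psi((1+\varepsilon)D/\Lambda)$, $\ell=\lceil D/(m+1)\rceil$ and $r=\ln R$. For large $R$,
$$m\le D\le2m\Lambda,\qquad r^\ell\le rR^{1/(1+\varepsilon)}=o(R).$$
Call the indices $b_a=\lfloor aD/(m+1)\rfloor$, for $1\le a\le m$, *centers*. Let $\delta_i\le\ell$ be the distance from $i$ to the nearest center. With $H=N/(2m)$, set $n_i=\lceil Hr^{-\delta_i}\rceil$. For large $R$ these sizes sum to at most $mH\frac{r+1}{r-1}+D+1\le N$. Add the unused nodes to one center.

For large $R$ we have $Hr^{-\ell}\ge1$, so every index other than a center has $n_i\le2Hr^{-\delta_i}$. It also has a neighbor one step closer to a center, and thus $n_i/\sigma_i\le2/r$. Hence $F\le m+2D/r=(1+o(1))m$.

If $b_1\le i<b_m$, then $\delta_i+\delta_{i+1}\le\ell$, so $c_i\le N^2r^\ell/(4H^2)=m^2r^\ell$. If $i<b_1$, summing a geometric series gives $S_i\le3n_i$, so $c_i\le3N/n_{i+1}\le6mr^\ell$. The case $i\ge b_m$ is symmetric. Therefore
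$$\sum_ic_i\le6Dm^2r^\ell\le6mD^2r^\ell=o(mN),$$
and (2) gives $K^*\le(1+o(1))mN$.

#### 2) Lower Bound

Now let $m=\psi((1-\varepsilon)D/\Lambda)$, and suppose that an optimal profile has $p_Q<m$. Then $m\ge2$, and so
$$m\Lambda<(1-\varepsilon)D,\qquad D\le4m\Lambda.\tag{11}$$
The upper bound and Lemma 3.2 give $K^*=O(mN)$ and $F=O(m)$.

Call link $i$ a *rise* if $n_{i+1}\ge Qn_i$, a *fall* if $n_i\ge Qn_{i+1}$, and *flat* otherwise. An index with $n_i/\sigma_i\le1/(2Q+1)$ is the smaller end of a rise or a fall, and distinct indices give distinct links. At most $(2Q+1)F$ indices fail this condition. So the number $B$ of flat links is $O(Qm)$.

Scan the links from left to right. Open a new *block* at each fall that is preceded by a rise in the current block. Let there be $M$ blocks. For $a<M$, choose a rise $r_a$ in block $a$, and let $e_a$ be the fall that opens block $a+1$. Let $i_a$ index the largest clique in $[r_a+1,e_a]$. For $a<M-1$, let $j_a$ index the smallest clique in $[e_a+1,r_{a+1}]$. With the outer indices $-1$ and $D+1$, these exhibit $M-1$ peaks of contrast $Q$. Hence $M\le m$.

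Let block $a$ run from clique $l_{a-1}$ to clique $l_a$. Let $t_a$ be its last fall, or its first link if it has no fall. Within the block, no rise precedes $t_a$ and no fall follows it. Consider
$$\Pi=\prod_{a=1}^M\frac{n_{l_{a-1}}}{n_{t_a}}\cdot\frac{n_{l_a}}{n_{t_a+1}}.$$
This is a product of one ratio for each link other than $t_1,\dots,t_M$. A flat link contributes at least $1/Q$, and any other link at least $Q$. Thus
$$\Pi\ge Q^{D-M-2B}.\tag{12}$$

For an upper bound, put $U_a=S_{t_a}$ and $\varphi_a=\theta_{t_{a+1}}-\theta_{t_a}$. We have $n_{l_0}\le U_1$ and $n_{l_M}\le N-U_M$. For $1\le a<M$, we have $t_a<l_a\le t_{a+1}$, so (1) gives
$$n_{l_a}\le U_{a+1}-U_a\le2\varphi_a\sqrt{U_{a+1}(N-U_a)}.$$
Since $n_{t_a}n_{t_a+1}=U_a(N-U_a)/c_{t_a}$, all factors $U_a$ and $N-U_a$ cancel, leaving
$$\Pi\le\prod_{a\le M}c_{t_a}\prod_{a<M}(2\varphi_a)^2.$$
Use $\ln c\le\ln N+c/N$ and $\ln(2\varphi)\le-\ln m+2m\varphi$, together with $\sum c_i\le K^*$ and $\sum\varphi_a\le\pi/2$. This gives
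$$\ln\Pi\le M\ln(N/m^2)+O(m)\le(1+o(1))\,m\ln R,$$
because $1\le N/m^2\le16R\Lambda^2$ by (11). Now $\ln Q\sim\ln\ln R$ and $Q=o(\Lambda)$. So (12) yields $D\le(1+o(1))m\Lambda$, contradicting (11) for large $R$. This proves (10).

The limits in parts 1 and 2 follow by taking $\varepsilon$ small. If $t<2$, then $F\le1+o(1)$, and Cauchy–Schwarz gives $\sum_in_i\sigma_i\ge N^2/F\ge(1-o(1))N^2$. Hence some $\sigma_j$ is $(1-o(1))N$. Also $n_{j-1}n_{j+1}\le N^2-\sum_in_i\sigma_i=o(N^2)$, so the smaller of these two cliques has size $o(N)$. ∎

### B. The Range in Which Unimodality Fails

**Corollary 5.2.** *Fix $\varepsilon>0$. For all sufficiently large $N$, no optimal profile is unimodal when*
$$(2+\varepsilon)\frac{\ln N}{\ln\ln N}\le D\le(1-\varepsilon)\frac{\pi(2-\sqrt2)}3\sqrt N.$$

*Proof –* The constant $\pi(2-\sqrt2)/3$ equals $\rho_c^{-1/2}$. A sequence of counterexamples would therefore have a subsequence with $N/D^2\to\rho\in(\rho_c,\infty]$. Finite $\rho$ is excluded by Theorem 4.1. If $\rho=\infty$, then eventually $\Lambda\le\ln N/\ln\ln N$, so $D/\Lambda\ge2+\varepsilon$. Applying (10) with a sufficiently small parameter gives $p_Q\ge2$. ∎

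## VI. Comparison with Computed and Controllable Networks

### A. Shape Comparison

Every entry of [1, Table I] has $N/D^2\le10/9$, well below $\rho_c$. The sine profile is already close at these sizes. For $N=50$ and $D=7$:

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Optimal $n_i$, from [1] | 1 | 4 | 9 | 11 | 11 | 9 | 4 | 1 |
| $\frac{\pi N}{2D}\sin\frac{\pi i}D$ | 0 | 4.9 | 8.8 | 10.9 | 10.9 | 8.8 | 4.9 | 0 |

### B. Robustness Comparison

For $N=kD+1$, [1] constructs a graph $\bar{\mathcal M}$ of diameter $D$ that is strong structurally controllable with $k$ leaders. In the computations there, its index is about twice $K^*$. This factor is not bounded in general.

**Corollary 6.1.** *If $k/D\to\infty$, then*
$$\frac{K_f(\bar{\mathcal M})}{K^*(kD+1,D)}\ge\Big(\frac12-o(1)\Big)\min\{D,\Lambda\}.$$

*Proof –* It is proved in [1, Sec. V-B] that $K_f(\bar{\mathcal M})>D^2kN/(2Dk-k+1)$, which is at least $ND/2$. By (10), $K^*\le(1+o(1))N\max\{1,D/\Lambda\}$. ∎

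## VII. Conclusions

Maximally robust networks of given order and diameter need not be unimodal. When $D$ and $N/D$ tend to infinity, the optimal profile approaches a sine arch up to the ratio $N/D^2=\rho_c$. At every larger finite ratio it has linearly many peaks. As the ratio grows further, the peaks become more pronounced, and a single dense core returns once $D\le(2-\varepsilon)\ln N/\ln\ln N$.

Several points remain open. Where we prove closeness to a unimodal profile, we do not claim exact unimodality. We have not treated bounded $N/D$, found a closed form for $\Phi(\rho)$ above $\rho_c$, or resolved the jumps at $D/\Lambda=2,3,\dots$ beyond the bounds in (10).

## References

[1] W. Abbas, M. Shabbir, A. Y. Yazıcıoğlu, and A. Akber, "Tradeoff between controllability and robustness in diffusively coupled networks," *IEEE Trans. Control Netw. Syst.*, vol. 7, no. 4, pp. 1891–1902, 2020. arXiv:1903.05524.

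[2] W. Ellens, F. M. Spieksma, P. Van Mieghem, A. Jamakovic, and R. E. Kooij, "Effective graph resistance," *Linear Algebra Appl.*, vol. 435, no. 10, pp. 2491–2506, 2011.

[3] G. F. Young, L. Scardovi, and N. E. Leonard, "Robustness of noisy consensus dynamics with directed communication," in *Proc. American Control Conf.*, 2010.

[4] H. Wang, R. E. Kooij, and P. Van Mieghem, "Graphs with given diameter maximizing the algebraic connectivity," *Linear Algebra Appl.*, vol. 433, pp. 1889–1908, 2010.

[5] P. I. Patel, J. Suresh, and W. Abbas, "Distributed design of controllable and robust networks using zero forcing and graph grammars," arXiv:2303.05596, 2023.

[6] P. Erdős, J. Pach, and J. Spencer, "On the mean distance between points of a graph," *Congr. Numer.*, vol. 64, pp. 121–124, 1988.

[7] P. Dankelmann, H. C. Swart, and P. van den Berg, "Diameter and inverse degree," *Discrete Math.*, vol. 308, pp. 670–673, 2008.

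[8] B. Zhou and N. Trinajstić, "A note on Kirchhoff index," *Chem. Phys. Lett.*, vol. 455, pp. 120–123, 2008.

[9] V. G. Drinfel'd, "A cyclic inequality," *Math. Notes*, vol. 9, pp. 68–71, 1971.

[10] S. Sadov, "Beyond Shapiro's problem: from cyclic sums to 'graphic' sums," arXiv:2212.05968, 2022.

[11] D. Sheremet, "The sharp Sadov constant and local spectral stability for Shapiro–Diananda cyclic sums," arXiv:2606.05504, 2026.
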